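# How Much Can Event-Based Scheduling Improve on the Optimal Time-Based Schedule for Multiple Linear Systems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ sensors that monitor independent linear Gaussian systems and share a channel carrying one local estimate per slot. Han, Wu, Zhang and Shi showed how to find the best time-based schedule for this network. We ask how much lower the cost can be if a central scheduler sees all measurements and the estimator exploits the scheduling decisions. Fix $\rho>1$ and $\kappa\ge2$. Suppose that every system matrix has spectral norm at most $\rho$, and that each process noise covariance has trace at most $\kappa$ times that of the local filtering error covariance. We prove that the largest possible gain is
$$\exp\Big(\sqrt{2n\ln n\,\ln\rho}+O(\sqrt n)\Big).$$
The upper bound on the gain holds for all causal schedulers, all estimators and all state dimensions. The matching example uses scalar systems, a few of which are tracked almost entirely through the order in which the others transmit. If each process is estimated only from its own packets and access times, the gain is at most $\exp(O(\sqrt n))$.

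## 1 Introduction

When several processes are monitored over one wireless channel, a scheduler must decide which sensor reports in each slot. The rules in use are of two kinds. A *time-based* schedule is fixed in advance, while an *event-based* schedule reacts to the measurements. The second kind is harder to design and to implement, so a designer needs to know how much it can gain.

Time-based schedules are well understood. Shi and Zhang (2012) solved the case of two systems. Han, Wu, Zhang and Shi (2017) treated any number of unstable systems. They reduced the problem to a finite Markov decision process, showed that some periodic schedule is optimal, and bounded the optimal cost from below by a convex program. Both the optimality and the lower bound are relative to the time-based class.

Outside this class, most results concern particular triggers or few sensors. Åström and Bernhardsson (2002) compared event-based and periodic sampling of one scalar system. Vasconcelos and Mitra (2018) studied observation-driven scheduling of two Gaussian sources. Xia, Gupta and Antsaklis (2013) showed that event-triggering can perform worse once contention is modelled. The closest work is that of Han, Wu, Mo and Xie (2017), who gave stochastic event-based schedules for the present network. Their lower bound applies to their own family of triggers. To our knowledge, the largest gain over all event-based schedules has not been determined.

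The difficulty is that scheduling decisions carry information. This is known for packet timing (Anantharam and Verdú, 1996), for packet order (Popovski, Utkovski and Trillingsgaard, 2013) and for event-triggered stabilization (Khojasteh et al., 2016). In a network, the access times of one sensor can describe the state of another, so the sensors cannot be analysed one at a time.

In this work we bound the information in the whole schedule. Let $J_{\rm t}$ and $J_{\rm e}$ be the optimal time-based and event-based costs, and let $q$ be the largest trace of a process noise covariance. Our contributions are the following, for fixed $\rho>1$.

1. For every network whose system matrices have spectral norm at most $\rho$, we prove
$$\max\{J_{\rm e},q\}\ \ge\ J_{\rm t}\exp\big(-\sqrt{2n\ln n\ln\rho}-O(\sqrt n)\big).$$
2. For all large $n$, we construct scalar systems with common pole $\rho$ and a centralized scheduler that attain this bound up to the $O(\sqrt n)$ term. The leading constant is therefore exact.
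3. We show that the leading term disappears if each process is estimated from its own packets and access times alone. We also show that $q$ cannot be removed from the bound.

Section 2 sets up the problem. Section 3 proves the lower bound and Section 4 gives the construction. Section 5 discusses the assumptions, and Section 6 concludes.

*Notations:* $|x|$ is the Euclidean norm of a vector, $|I|$ the size of a set, and $\|A\|$ the spectral norm of a matrix. For real $t$, $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. We write
$$\alpha:=2\ln\rho,\qquad K:=\lceil\sqrt n\rceil .$$
Unless stated otherwise, implied constants and the meaning of "large $n$" depend only on $\rho$.

## 2 Problem Setup

### 2.1 System Model

For $i\in\mathcal Q:=\{1,\dots,n\}$, consider
$$x^i_{k+1}=A_ix^i_k+w^i_k,\qquad y^i_k=C_ix^i_k+v^i_k .$$
The noises and initial states are mutually independent, zero-mean and Gaussian. The noise covariances are $Q_i\ge0$ and $R_i>0$. We assume that $(A_i,\sqrt{Q_i})$ is controllable, $(A_i,C_i)$ is observable, and $\|A_i\|\le\rho$. Put $q:=\max_i\operatorname{Tr}Q_i$.

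Sensor $i$ computes the Kalman estimate $z^i_k$ of $x^i_k$, whose steady-state error covariance is $P_i$. As in Han, Wu, Zhang and Shi (2017), the filters start in steady state. We take $x_0^i\sim\mathcal N(0,P_i)$ and $z_0^i=0$, with measurements from time $1$ on. Then
$$z^i_k=A_iz^i_{k-1}+\xi^i_k,\qquad \xi^i_k\sim\mathcal N(0,\Xi_i),\qquad \Xi_i:=A_iP_iA_i^\top+Q_i-P_i,$$
where the innovations $\xi^i_k$ are independent over $i$ and $k$. The mean squared error of an $\ell$-step prediction of $z^i$ is
$$V_i(\ell):=\sum_{j=0}^{\ell-1}\operatorname{Tr}\big[A_i^j\,\Xi_i\,(A_i^j)^\top\big].$$

In slot $k\ge1$, one sensor $s_k\in\mathcal Q$ sends $z_k^{s_k}$. A schedule is *time-based* if the sequence $(s_k)$ is deterministic. It is *event-based* if $s_k$ is any function of the measurements of all sensors up to time $k$, and possibly of independent random numbers. An *off-duty duration* of a sensor is the difference between two of its successive transmission times. Time $0$ counts as a transmission of every sensor.

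### 2.2 Problem of Interest

The remote estimate $\hat x^i_k$ may be any Borel function of the received data $(s_t,z_t^{s_t})_{t\le k}$. The cost of a schedule and an estimator is
$$J:=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\sum_{i\in\mathcal Q}\mathbb E\,|x^i_k-\hat x^i_k|^2 .$$
Let $e^i_k:=z^i_k-\hat x^i_k$. The local error $x^i_k-z^i_k$ is independent of all measurements up to time $k$, so
$$\mathbb E\,|x^i_k-\hat x^i_k|^2=\operatorname{Tr}P_i+\mathbb E\,|e^i_k|^2. \tag{1}$$

Let $J_{\rm t}$ and $J_{\rm e}$ be the infima of $J$ over time-based and over event-based schedules, with any estimator. Under a time-based schedule, the best estimator predicts from the last packet. Its error $\ell$ slots after that packet is $\operatorname{Tr}P_i+V_i(\ell)$. Thus $J_{\rm t}$ is the optimal cost of Han, Wu, Zhang and Shi (2017), and $J_{\rm e}\le J_{\rm t}<\infty$.

**Problem 1.** How large can $J_{\rm t}/J_{\rm e}$ be?

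## 3 Theoretical Limit of Event-Based Schedules

Given an event-based schedule of cost $J$, we assign each sensor a deadline, at which its prediction error reaches a prescribed multiple of $\max\{J,q\}$. We show that the reciprocals of these deadlines sum to at most one. A time-based schedule can then nearly meet all of them.

Fix an event-based schedule and an estimator with cost $J<\infty$. Define
$$M:=\frac{\rho^2}{\rho^2-1}\max\{J,q\},\qquad \lambda_i(d):=\ln\Big(1+\frac{V_i(d-1)}M\Big)\quad(d\ge1),$$
and $\lambda_i(0):=0$. Note that $\lambda_i(1)=0$.

**Lemma 1.** *The following statements hold.*

*(i) $0\le\lambda_i(d+1)-\lambda_i(d)\le\alpha$ for all $i$ and all $d\ge0$.*

*(ii) If some time-based schedule keeps all off-duty durations of each sensor $i$ at most $D_i$, then $J_{\rm t}\le M\sum_i e^{\lambda_i(D_i)}$.*

**Proof.** By (1), $\operatorname{Tr}P_i\le J\le M$. Hence
$$V_i(1)\le(\rho^2-1)\operatorname{Tr}P_i+\operatorname{Tr}Q_i\le(\rho^2-1)M.$$
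Since $V_i(\ell)\le V_i(\ell+1)\le V_i(1)+\rho^2V_i(\ell)$, we get $M+V_i(\ell+1)\le\rho^2(M+V_i(\ell))$, and (i) follows. In (ii), the error of process $i$ never exceeds $\operatorname{Tr}P_i+V_i(D_i-1)\le Me^{\lambda_i(D_i)}$. ∎

### 3.1 Information Carried by a Schedule

**Lemma 2.** *If $Z\sim\mathcal N(0,\Sigma)$, then for every vector $b$ and every $L>0$,*
$$\mathbb E\exp\big(-|Z-b|^2/(2L)\big)\le(1+\operatorname{Tr}\Sigma/L)^{-1/2}.$$

**Proof.** In an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\sigma_j$, the expectation equals
$$\prod_j(1+\sigma_j/L)^{-1/2}\exp\Big(-\frac{b_j^2}{2(L+\sigma_j)}\Big).$$
Now use $\prod_j(1+\sigma_j/L)\ge1+\operatorname{Tr}\Sigma/L$. ∎

A *silent block* of a sequence $s\in\mathcal Q^T$ is a pair $(i,I)$, where $I\subseteq\{1,\dots,T\}$ is a nonempty interval in which $s$ never selects $i$. The next lemma bounds the total error reduction over silent blocks by the description length of the schedule. It is in the spirit of the data-rate theorem (Nair and Evans, 2004), and its last step is the standard exponential-moment bound for a data-dependent selection.

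**Lemma 3.** *Let $p:\mathcal Q^T\to(0,1]$ satisfy $\sum_sp(s)\le1$. For each $s$, let $\mathcal B(s)$ be a family of silent blocks of $s$ in which blocks of the same sensor are disjoint. Let $S=(s_1,\dots,s_T)$ be the random sequence chosen by the scheduler. Then*
$$\mathbb E\Big[\sum_{(i,I)\in\mathcal B(S)}\ln\Big(1+\frac{V_i(|I|)}M\Big)+2\ln p(S)\Big]\le\frac1M\sum_{k=1}^T\sum_{i\in\mathcal Q}\mathbb E\,|e^i_k|^2. \tag{2}$$

**Proof.** Fix a deterministic $s\in\mathcal Q^T$. Let $e^i_k(s)$ be $z_k^i$ minus the output of the given estimator when it is fed $(s_t,z_t^{s_t})_{t\le k}$. This is a function of the innovations alone, and $e^i_k(S)=e^i_k$. Define
$$\Phi_s:=\prod_{(i,I)\in\mathcal B(s)}\Big(1+\frac{V_i(|I|)}M\Big)^{1/2}\exp\Big(-\frac{|e^i_{\max I}(s)|^2}{2M}\Big).$$

We claim that $\mathbb E\,\Phi_s\le1$. Take a block $(i,I)$ whose end time $t=\max I$ is largest, and consider the innovations $(\xi^i_k)_{k\in I}$. Sensor $i$ is silent on $I$, so they enter no packet sent up to time $t$. They also enter no local estimate of another sensor. All other blocks end by time $t$, and those of sensor $i$ end before $I$ begins. Hence no other factor of $\Phi_s$ depends on these innovations.

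Conditionally on all remaining innovations, $e^i_t(s)$ is a constant plus $\sum_{k\in I}A_i^{t-k}\xi^i_k$. This Gaussian vector has covariance of trace $V_i(|I|)$. By Lemma 2, the factor of $(i,I)$ has conditional mean at most one. Removing it and repeating proves the claim.

It follows that
$$\mathbb E[p(S)\Phi_S]\le\sum_sp(s)\,\mathbb E\,\Phi_s\le1 .$$
Jensen's inequality gives $\mathbb E\ln(p(S)\Phi_S)\le0$. Each pair $(i,k)$ is the end of at most one block, so (2) follows. ∎

### 3.2 Time-Based Schedules with Given Deadlines

The next lemma rounds rates into a few classes, an idea from pinwheel scheduling (see Gąsieniec et al., 2024). Fetik (2026) obtains a much smaller slack when the deadlines lie within a factor of two of each other. We need deadlines of all sizes.

We will use the following consequence of the concavity and monotonicity of $f\mapsto f/(1+tf)$, for $t\ge0$:
$$\sum_{i\in\mathcal Q}\frac1{d_i}\le F\quad\Longrightarrow\quad\sum_{i\in\mathcal Q}\frac1{d_i+t}\le\frac{nF}{n+tF}. \tag{3}$$

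**Lemma 4.** *Let $n\ge6$, and let $d_1,\dots,d_n$ be positive integers with $\sum_i1/d_i\le1$. Some time-based schedule keeps all off-duty durations of each sensor $i$ at most $d_i+5K$.*

**Proof.** Put $d_i':=d_i+2K$. Since $2K\le n$, (3) gives $\sum_i1/d_i'\le1-K/n$. Define a rate $r_i$ as follows.

- If $d_i'\le n$, let $1/r_i$ be $d_i'$ rounded up to a multiple of $K$.
- If $d_i'>n$, let $r_i$ be $1/d_i'$ rounded up to a multiple of $K/n^2$.

Then $\sum_ir_i\le1$ and $1/r_i\le d_i+3K$. The rates take at most $2\lceil n/K\rceil\le2K$ values.

A class of $m$ sensors with common rate $r$ issues requests at the real times $j/(mr)$, $j\ge1$, and assigns them cyclically to its members. The requests of sensor $i$ are $1/r_i$ apart, and the first comes by time $1/r_i$. An interval of length $L$ contains at most $L+2K$ requests in total.

In each slot, serve the oldest waiting request, or any sensor if none is waiting. Suppose that a request issued at time $\tau$ is served in slot $t\ge\tau$. Let $t_0<t$ be the last slot in which nothing was waiting, or $0$ if there is none. The slots $t_0+1,\dots,t$ serve requests issued in $(t_0,\tau]$. Hence $t-t_0\le\tau-t_0+2K$, so the request waits at most $2K$. Every off-duty duration of sensor $i$ is therefore at most $1/r_i+2K$. ∎

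### 3.3 The Lower Bound

**Theorem 1.** *For every $\rho>1$ there is a constant $c$ such that every network of $n\ge2$ systems with $\|A_i\|\le\rho$, of any dimensions, satisfies*
$$\max\{J_{\rm e},q\}\ \ge\ J_{\rm t}\,\exp\big(-\sqrt{2n\ln n\ln\rho}-c\sqrt n\big).$$

**Proof.** It suffices to prove $J_{\rm t}\le M\exp(\sqrt{\alpha n\ln n}+O(\sqrt n))$ for the schedule and estimator fixed above. Round robin and Lemma 1 give $J_{\rm t}\le nMe^{\alpha n}$, so we may assume that $n$ is large.

*Step 1: deadlines.* Set
$$u:=\Big\lceil\frac{\sqrt{\alpha n(\ln n+6)}+2\sqrt n}{\alpha}\Big\rceil,\qquad \mu:=\alpha u-2\sqrt n .$$
Then
$$\frac{\mu u}{n}\ge\frac{\mu^2}{\alpha n}\ge\ln n+6. \tag{4}$$
Both $u$ and $\mu$ have order $\sqrt{n\ln n}$. For large $n$, therefore,
$$u\ge\sqrt n,\qquad \mu\Big(1-\frac{2u}n\Big)\ge2\sqrt n+4\ln n,\qquad \frac{\mu u^2}{n^2}+\frac{2u}n+2\ln3\le3. \tag{5}$$

Call sensor $i$ *fast* if $\lambda_i(n^2)\ge\alpha u$, and *slow* otherwise. For a fast sensor, let $d_i$ be the least $d$ with $\lambda_i(d)\ge\alpha u$. For a slow sensor, let $d_i:=n^2$. By Lemma 1(i), fast sensors have $u<d_i\le n^2$, and all sensors satisfy
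$$\lambda_i(d_i)\le\alpha(u+1). \tag{6}$$
We will show that $\sum_i1/d_i\le1$.

*Step 2: one off-duty duration.* For each sensor $i$ we choose weights $p_i(G)>0$ with $\sum_{G\ge1}p_i(G)\le1$. We also choose disjoint blocks among the $G-1$ silent slots of an off-duty duration $G$. Let $\beta_i(G)$ be the sum of $\ln(1+V_i(|I|)/M)$ over these blocks. The choices will ensure that, for all $G\ge1$,
$$\beta_i(G)+2\ln p_i(G)\ \ge\ \mu\Big(\frac G{d_i}-1\Big)+\mu u\Big(\frac2n-\frac G{n^2}\Big)-\frac{2G}n-\ln n-3. \tag{7}$$

For a slow sensor, take no blocks and $p_i(G):=e^{-G/n}/n$. The left side of (7) is $-2\ln n-2G/n$. The right side is at most $-\mu(1-2u/n)-2G/n$. So (7) follows from (5).

For a fast sensor, write $d=d_i$ and $G=jd+y$ with $0\le y<d$. Put
$$\delta:=\frac{G-d+u}{d}>-1 .$$
Take $j$ blocks of $d-1$ slots and, if $y\ge2$, one block of $y-1$ slots. By Lemma 1(i), $\lambda_i(y)\ge\alpha(y-d+u)_+$. Since $u\le d$,
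$$\beta_i(G)=j\lambda_i(d)+\lambda_i(y)\ge\alpha\big(ju+(y-d+u)_+\big)\ge\alpha u\,\delta_+ .$$
Take
$$p_i(G):=\frac{\sqrt n}{3d}\,e^{-\sqrt n\,|\delta|}.$$
These weights sum to at most one, because $\sum_{g\in\mathbb Z}e^{-|g|/\tau}\le1+2\tau\le3\tau$ for $\tau=d/\sqrt n\ge1$. Using $\alpha u\,\delta_+-2\sqrt n|\delta|=\mu\delta+(\mu-2\sqrt n)\delta_-$, we obtain
$$\beta_i(G)+2\ln p_i(G)\ge\mu\Big(\frac Gd-1\Big)+\frac{\mu u}d+(\mu-2\sqrt n)\delta_--2\ln\frac dn-\ln n-2\ln3. \tag{8}$$

The definition of $\delta$ gives $(1-\delta_-)d\le G+u$. Hence $\min\{d,2n\}\le G+u+2n\delta_-$, and
$$\frac1d\ge\frac2n-\frac{\min\{d,2n\}}{n^2}\ge\frac2n-\frac{G+u}{n^2}-\frac{2\delta_-}n. \tag{9}$$
We also have
$$\ln\frac dn\le\frac{G+u}n+2\delta_-\ln n. \tag{10}$$
For $\delta_-\le\frac12$, this follows from $d\le2(G+u)$ and $\ln t\le t/2$. For $\delta_->\frac12$, it follows from $d\le n^2$.

Insert (9) and (10) into (8). The coefficient of $\delta_-$ becomes $\mu(1-2u/n)-2\sqrt n-4\ln n$, which is nonnegative by (5). The last inequality of (5) then gives (7).

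*Step 3: summation.* For $s\in\mathcal Q^T$, count times $0$ and $T+1$ as transmissions of every sensor. There are then $T+n$ off-duty durations in all, and those of each sensor sum to $T+1$. Let $\mathcal B(s)$ consist of the blocks chosen in Step 2. Let $p(s)$ be the product of the weights $p_i(G)$ over all sensors and all their durations.

For one sensor, consider the sum of $\prod p_i(G)$ over all lists of durations with total $T+1$. It is the probability that a possibly terminating renewal process visits $T+1$, so it is at most one. The $n$ lists determine $s$, and hence $\sum_sp(s)\le1$.

Sum (7) over all durations and apply Lemma 3. Divide by $T$ and let $T\to\infty$. With (1), this gives
$$\mu\Big(\sum_i\frac1{d_i}-1\Big)+\frac{\mu u}n-\ln n-5\ \le\ \frac JM\ \le\ 1 .$$
By (4), $\sum_i1/d_i\le1$. Lemma 4, Lemma 1 and (6) now yield
$$J_{\rm t}\le nM\,e^{\alpha(u+1+5K)}=M\exp\big(\sqrt{\alpha n\ln n}+O(\sqrt n)\big),$$
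which completes the proof. ∎

**Remark 1.** A scheduling decision can carry $\ln n$ nats. The weights in Step 2 charge only about $\frac12\ln n$ for a duration within $\sqrt n$ of its nominal value $d-u\approx n$. Larger deviations cost more capacity than their information saves. This halving is what gives the exact constant.

## 4 Construction of a Network Attaining the Limit

**Theorem 2.** *For every $\rho>1$ there is a constant $c$ with the following property. For all large $n$, some network of $n$ scalar systems with $A_i=\rho$, $C_i=1$ and $R_i=Q_i$ satisfies*
$$q/2\ \le\ J_{\rm e}\ \le\ J_{\rm t}\,\exp\big(-\sqrt{2n\ln n\ln\rho}+c\sqrt n\big).$$

The theorem follows from Lemmas 5 and 6 below.

### 4.1 The Network

Put $a:=\rho^K$ and $N:=\lceil a\rceil+1$. Let $m$ be the largest integer with $N^m\le K!$. Since $\ln K!=K\ln K+O(K)$ and $\ln N=\alpha K/2+O(1)$,
$$m=\frac{\ln n}\alpha+O(1). \tag{11}$$
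There are $b:=n-m$ *light* sensors with $Q_i=R_i=1$, and $m$ *heavy* sensors with $Q_i=R_i=q:=\rho^{2b}$. For large $n$ we have $1\le m\le K\le b$.

For a light sensor, the Riccati equation reads $P=(\rho^2P+1)/(\rho^2P+2)$. So $\frac12<P<1$, and the innovation variance $(\rho^2-1)P+1$ lies in $[1,\rho^2]$. Consequently
$$V(\ell)\ge\rho^{2(\ell-1)}\quad(\ell\ge1),\qquad P+V(\ell)=O(\rho^{2\ell})\quad(\ell\ge0). \tag{12}$$
A heavy system is a light system with all signals multiplied by $\sqrt q$. In particular, $J_{\rm e}\ge qP\ge q/2$.

**Lemma 5.** *For this network, $J_{\rm t}\ge q\exp(\sqrt{\alpha n\ln n}-O(\sqrt n))$.*

**Proof.** Let $r:=\lceil\sqrt{n/m}\rceil$. Consider any time-based schedule and any window of $b+mr$ consecutive slots.

If some light sensor is silent throughout the window, then by (12) its error reaches $q\rho^{2(mr-1)}$, and $mr\ge\sqrt{nm}$.

Otherwise the light sensors occupy at least $b$ slots. Some heavy sensor then transmits at most $r$ times in the window. It has a silent run of length at least
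$$\frac b{r+1}\ge\frac{n-m}{\sqrt{n/m}+2}\ge\sqrt{nm}-3m .$$

In both cases the window contains an error of at least $q\exp(\alpha(\sqrt{nm}-3m-1))$. The window has at most $2n$ slots for large $n$, so the claim follows from (11). ∎

### 4.2 Signalling through the Order of Transmissions

**Lemma 6.** *For this network, $J_{\rm e}\le q\,e^{O(\sqrt n)}$.*

**Proof.** Throughout the proof, the signals of heavy sensors are divided by $\sqrt q$.

*The schedule.* Split time into frames $F_j:=\{jK+1,\dots,(j+1)K\}$, $j\ge0$. Call $F_j$, $j\ge1$, a *reset frame* if $|\xi^i_k|>n$ for some heavy $i$ and some $k\in F_{j-1}$. All other frames, including $F_0$, are *coding frames*. The frames $F_j$, $j\ge1$, are reset frames independently, each with probability
$$\varepsilon\le2mK\,e^{-n^2/(2\rho^2)} .$$

- In a reset frame only heavy sensors transmit, each at least once.
- In a coding frame the next $K$ light sensors of a fixed cyclic list transmit once each. Their order encodes one symbol from $\{1,\dots,N\}$ for each heavy sensor. This is possible because $N^m\le K!$.

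By the end of a frame, the estimator has read its type and its symbols from the identities of the senders.

The symbols come from a uniform recursive quantizer, as in rate-limited estimation (Tatikonda and Mitter, 2004). Fix a heavy sensor, drop its index, and set $\Delta:=aKn$ and $c_0:=0=z_0$. At the end of $F_j$, the scheduler and the estimator will share a number $c_{j+1}$ with
$$|z_{(j+1)K}-c_{j+1}|\le a\Delta+a\sum_{k\in F_j}|\xi_k|. \tag{13}$$

If $F_j$ is a reset frame, let $c_{j+1}$ be the prediction of $z_{(j+1)K}$ from the sensor's last packet. That packet was sent in $F_j$, so (13) holds.

If $F_j$ is a coding frame, then $|z_{jK}-c_j|\le(a+1)\Delta$. This is trivial for $j=0$, and otherwise follows from (13) for the previous frame. Divide the interval of radius $(a+1)\Delta$ around $c_j$ into $N$ equal cells, each of radius at most $\Delta$. The symbol names the cell containing $z_{jK}$, and $c_{j+1}$ is $a$ times its midpoint. Again (13) holds.

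The decisions in $F_j$ use only data of heavy sensors up to time $jK$. The schedule is therefore causal and independent of the light systems.

*Heavy sensors.* At time $k\in F_j$, use the estimate $\rho^{k-jK}c_j$. By (13), with $F_{-1}$ empty,
$$|e_k|\le a^2\Delta+a^2\sum_{t\in F_{j-1}\cup F_j}|\xi_t| .$$
Hence $(\mathbb E|e_k|^2)^{1/2}\le a^3Kn+2a^2K\rho=e^{O(\sqrt n)}$. In the original units, each heavy sensor contributes at most $qe^{O(\sqrt n)}$ to the cost.

*Light sensors.* Predict from the last packet. Any $B:=\lceil b/K\rceil$ successive coding frames serve every light sensor. For $k\in F_j$, go back from $F_{j-1}$ until $B$ coding frames have been passed or time $0$ is reached. Let $X$ be the number of reset frames met on the way. The last packet of a light sensor is at most $(B+X+1)K\le b+(X+2)K$ slots old.

The variable $X$ is stochastically dominated by a sum of $B$ independent geometric variables. Since $B\varepsilon a^2\to0$, for large $n$
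$$\mathbb E\,a^{2X}\le\Big(\frac{1-\varepsilon}{1-\varepsilon a^2}\Big)^B\le2 .$$
By (12) and independence, the mean squared error of a light sensor is $O(qa^4\,\mathbb E\,a^{2X})=qe^{O(\sqrt n)}$. Summing over the $n$ sensors completes the proof. ∎

Theorems 1 and 2 together answer Problem 1.

**Corollary 1.** *Fix $\rho>1$ and $\kappa\ge2$. Let $\Gamma_n$ be the supremum of $J_{\rm t}/J_{\rm e}$ over all networks of $n$ systems with $\|A_i\|\le\rho$ and $\operatorname{Tr}Q_i\le\kappa\operatorname{Tr}P_i$ for all $i$. Then*
$$\ln\Gamma_n=\sqrt{2n\ln n\ln\rho}+O(\sqrt n),$$
*where the implied constant depends only on $\rho$ and $\kappa$. The same holds if only scalar unstable systems are allowed.*

**Proof.** By (1), $q\le\kappa J_{\rm e}$, so Theorem 1 gives the upper bound. The network of Theorem 2 is scalar and unstable and has $Q_i\le2P_i$, which gives the lower bound. ∎

## 5 Discussion on the Assumptions

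### 5.1 Separate Estimators

Call an estimator *separate* if $\hat x^i_k$ depends only on the times and contents of the packets of sensor $i$ up to time $k$. Han, Wu, Zhang and Shi (2017) use these information sets, which lose nothing under time-based schedules. The estimator of Lemma 6 is not separate, and the next result shows that this cannot be avoided.

**Proposition 1.** *Let $\|A_i\|\le\rho$ for all $i$. If an event-based schedule with a separate estimator has cost $J$, then $J_{\rm t}\le e^{O(\sqrt n)}\max\{J,q\}$.*

**Proof.** Assume $J<\infty$, and define $M$ and $\lambda_i$ as in Section 3. As in Theorem 1, we may assume $n\ge12$. Let $d_i$ be the least $d\le n^2$ with $\lambda_i(d)\ge3\ln n$, or $n^2$ if there is none.

Consider a sensor for which such a $d$ exists. Then $1+V_i(d_i)/(nM)\ge n^2$. For $k\ge d_i$, let $E_k$ be the event that the sensor is silent in the slots $k-d_i+1,\dots,k$. On $E_k$, the estimate $\hat x^i_k$ agrees with a function of the data up to time $k-d_i$, and later innovations are independent of those data. Lemma 2 with $L=nM$ gives
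$$\Pr\big(E_k,\ |e^i_k|^2\le nM\big)\le\sqrt e/n .$$

By Markov's inequality, the upper time average of $\Pr(|e^i_k|^2>nM)$ is at most $1/n$. So the upper time average of $\Pr(E_k)$ is at most $3/n$. Since $1-\Pr(E_k)\le\sum_{t=k-d_i+1}^k\Pr(s_t=i)$, the sensor's expected long-run share of the slots is at least $(1-3/n)/d_i$.

The remaining sensors have $d_i=n^2$. Therefore
$$\sum_i\frac1{d_i}\le\frac n{n-3}+\frac1n\le1+\frac5n .$$
By (3), $\sum_i1/(d_i+5)\le1$. Lemmas 4 and 1 give $J_{\rm t}\le nM\exp(3\ln n+\alpha(6+5K))$. ∎

### 5.2 The Role of the Process Noise

The term $q$ in Theorem 1 and the condition involving $\kappa$ in Corollary 1 cannot be dropped, even for two sensors.

**Example 1.** Take two scalar systems with $A_i=\rho$ and $C_i=1$. For a large integer $D$, let $Q_1=1$, $R_1=D^{-2}$ and $Q_2=R_2=\rho^{-8D}$. Then $P_1\le D^{-2}$ and $1\le\Xi_1\le\rho^2$.

In any window of $4D+1$ slots, either sensor 1 misses a slot or sensor 2 misses all of them. Under a time-based schedule, either case costs at least $1$. Hence $J_{\rm t}\ge1/(4D+1)$.

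Now use frames of $D$ slots and give sensor 2 one slot per frame. Choose the first of the slots $2,\dots,D-1$ in which $|\xi^1_k|\le D^{-1/2}$, or slot $D$ if there is none. The latter has probability $e^{-\Omega(\sqrt D)}$, independently of the innovation in slot $D$.

Predict from the last packet. The missed slot of sensor 1 adds $O(1/D)$ per frame to the expected error, and the error of sensor 2 is $O(\rho^{-4D})$. Thus $J_{\rm e}=O(D^{-2})$, and $J_{\rm t}/J_{\rm e}\to\infty$ as $D\to\infty$.

## 6 Concluding Remarks

We determined how far the optimal time-based schedule can be improved by letting the schedule depend on the data. For fixed bounds on $\|A_i\|$ and on $\operatorname{Tr}Q_i/\operatorname{Tr}P_i$, the logarithm of the largest gain is $\sqrt{2n\ln n\ln\rho}+O(\sqrt n)$. The gain can thus exceed every power of $n$, but it is never exponential in $n$.

The result is asymptotic, and we have not optimized the $O(\sqrt n)$ term. The construction also needs a scheduler that sees the local estimates of $O(\ln n)$ sensors without using the channel. Theorem 1 covers any distributed protocol that produces a schedule as in Section 2, but we do not know whether carrier sensing alone can attain it. The exact order of the gain with separate estimators also remains open.
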